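# When more layers hurt: a sharp threshold for Bayesian recovery of overlapping communities in multi-layer directed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overlapping communities in multi-layer directed networks can be estimated by spectral methods whose error bounds improve as layers are added. Mixed membership models, however, are often fitted by Bayesian methods. We show that additional layers can destroy posterior consistency, and we locate the point at which they do. We study the multi-layer mixed membership stochastic co-block model with $n$ nodes, $L$ layers, a fixed number $K\ge2$ of balanced communities and known sparsity $\rho$. We assume that the block matrices are jointly well conditioned with entries bounded away from 0 and 1, and that $\rho n\min(n,L)\gg\log(n+L)$. With uniform priors and $m\gg1/(\rho L)$ pure nodes per community, the posterior recovers the memberships **if and only if $n-KL\to+\infty$**. If $n-KL\to-\infty$, it concentrates on wrong memberships, although it still learns the edge probabilities. If $n\rho=O(1)$ and $KL\ge(1+c)n$, this failure persists when a pure node of every community is revealed. We then give an explicit determinant correction of the prior. Under the same standing assumptions, it recovers every node on both sides of the threshold with a single pure node per community. For $L=O(n)$, it attains the optimal per-node rate $\sqrt{\log n/(\rho nL)}$.

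## 1. Introduction

A multi-layer directed network records several kinds of asymmetric relation among the same nodes, such as trade in different products among countries. A node may belong to several communities, and it may send and receive through different ones. The multi-layer mixed membership stochastic co-block model (multi-layer MM-ScBM) of Qing [1] describes such data by two membership matrices shared by all layers and one block matrix per layer. The message of [1], as of [2, 3] for disjoint communities, is that layers accumulate information about the shared structure.

These guarantees concern spectral methods. The mixed membership blockmodel was introduced as a hierarchical Bayesian model [4], and related models for multi-relational data are fitted by posterior sampling [5]. The posterior uses the whole likelihood, so one might expect it to gain at least as much from each new layer.

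This expectation is false. Many choices of the community vertices give the same edge probabilities. The prior on each membership vector favors a small simplex of vertices, while the prior on each block matrix favors a large one. The two effects cancel exactly at $n=KL$. Table 1 summarizes the consequences.

**Table 1.** Behavior of the posterior under Assumptions 1 and 2 of Section 5, with $m\ge1$ pure nodes per community.

| Prior | Regime | Memberships |
|---|---|---|
| Uniform | $n-KL\to+\infty$ and $m\rho L\to\infty$ | Every node is recovered |
| Uniform | $n-KL$ bounded | Inconsistent |
| Uniform | $n-KL\to-\infty$ | Average error bounded away from 0 |
| Uniform, one pure node per community revealed | $KL-n\ge c\rho nL$ | Average error bounded away from 0 |
| Volume-corrected | No further restriction | Every node is recovered |

Under these assumptions, our contributions are the following.

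(1) For the uniform prior with $m\rho L\to\infty$, we determine exactly when the posterior is consistent. The transition occurs at $L=n/K$, within a window of bounded width.

(2) We show that two natural remedies fail. Revealing a pure node of every community does not help once $KL-n\ge c\rho nL$. Dirichlet and spike-and-slab priors on the memberships do not help once $L\ge Cn\log n$.

(3) We construct a prior whose posterior has per-node error $O(\sqrt{\log(n+L)/(\rho n\min(n,L))})$. One pure node per community suffices, and so does a weaker scattering condition. For $L\le n$ and $n\rho\le1$, this error is smaller than the bound stated in [1] by a factor $\sqrt{n\rho}$.

Section 2 reviews earlier work. Section 3 defines the model and priors, Section 4 explains the mechanism, and Section 5 states the results. Section 6 concludes. All proofs are in Appendix A.

*Notation.* We write $M'$ for the transpose, $\|\cdot\|$ for the Euclidean or Frobenius norm, $\lambda_K$ for the $K$-th largest eigenvalue and $\mathbf 1$ for the all-ones column. The simplex of probability row vectors in $\mathbb R^K$ is $\Delta$. Limits are taken as $n\to\infty$ with $K\ge2$ fixed, and $L$ and $\rho$ may depend on $n$. Positive constants $c,C$ depend only on the constants in the hypotheses and may change between occurrences. Throughout,
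$$
\tau=\log(n+L),\qquad d=\rho nL,\qquad \epsilon=\sqrt{\frac{\tau}{\rho n\min(n,L)}},\qquad h=\frac1{n^2L}.
$$

## 2. Related work

### 2.1. Spectral and likelihood methods

The debiased sum of squared adjacency matrices is due to Lei and Lin [2]. It was extended to directed networks in [3] and combined with vertex hunting in [1]. The last paper states the per-node bound $O(\sqrt{\tau/(\rho^2n^2L)}+1/n)$ when $\rho^2n^2L\gg\tau$. For two disjoint communities, Lei, Zhang and Zhu [6] show that $\rho nL\to\infty$ is the statistical threshold, and give evidence that efficient algorithms need more. De Bacco et al. [7] fit a closely related Poisson model by maximum likelihood. Park and Arroyo [8] treat layer-specific degree corrections by a spectral method.

### 2.2. Bayesian methods and simplex volume

Posterior consistency is known for multi-layer networks with two disjoint communities [9], for a hierarchical model of replicated networks [10], and for the vertices of topic models with random proportions [11].

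The closest work is that of Chen, He, Yang and Liang [12]. They observe that integrating out uniform topic proportions implicitly minimizes the volume of the topic simplex, and they prove consistency of the resulting maximizer. Their vocabulary size is fixed, so the opposing effect studied here does not arise. Identification by minimum volume under scattering conditions goes back to [13, 14].

### 2.3. Connections to previous work

Priors are known to remain influential along unidentified directions [15], and a growing number of nuisance parameters can cause inconsistency [16]. Jacobian identities of the kind in Lemma 1 are standard in group-based samplers [17]. Determinant factors in priors appear in [18, 19].

In our proofs, Lemma 2 follows the usual pattern of posterior contraction arguments [20], and the use of Hadamard's inequality in Lemma 3 comes from the minimum-volume literature [13, 14]. The main new tool is Lemma 4. It compares the posterior masses of two equivalent parametrizations to within a constant factor, although the dimension is of order $n+L$. This precision yields both the bounded transition window and the per-node bounds.

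## 3. Model framework: Bayesian multi-layer MM-ScBM

We address three questions.

- **Question 1:** For which numbers of layers does the posterior recover the memberships?
- **Question 2:** When it fails, can the usual changes to the membership prior repair it?
- **Question 3:** Is there a prior that works on both sides of the threshold?

Let $\theta=(\Pi_r,\Pi_c,B_1,\dots,B_L)$. The $n\times K$ matrices $\Pi_r$ and $\Pi_c$ have rows $x_i\in\Delta$ and $y_j\in\Delta$, and $B_l\in[0,1]^{K\times K}$. A node is *pure* if its row is a vertex of $\Delta$. Let $\Theta$ be the set of all such $\theta$.

**Definition 1** (multi-layer MM-ScBM [1]). Given $\theta\in\Theta$ and a known $\rho\in(0,1]$, the observations are independent, with
$$
A_l(i,j)\sim\mathrm{Bernoulli}\big(\rho\,x_iB_ly_j'\big),\qquad i,j\in[n],\ l\in[L].
$$

The data $A$ come from a deterministic parameter $\theta^0$, to which $\mathbb P$ and $\mathbb E$ refer.

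Let $U$ be the uniform probability measure on $\Theta$, or on any subset of its coordinates. Under $U$, memberships are $\mathrm{Dirichlet}(1,\dots,1)$ and block entries are $\mathrm{Beta}(1,1)$, all independent. We embed $U$ in a one-parameter family. Put
$$
V(\theta)=\sqrt{\det(\Pi_r'\Pi_r/n)\,\det(\Pi_c'\Pi_c/n)} .
$$
This quantity measures how widely the memberships are spread.

**Definition 2.** For $\gamma=O(n+L)$ of either sign, the *tilted prior* has density proportional to
$$
w(\theta)=\max\{V(\theta),\tau^{-1/2}\}^{\gamma}
$$
with respect to $U$. Its posterior is $\mathbb Q(\cdot\mid A)$, and its *volume exponent* is
$$
\nu=n-KL+\gamma .
$$
The uniform prior is the case $\gamma=0$.

The per-node error is
$$
\mathrm{err}_\infty(\theta)=\min_{\mathcal P}\max_i\|x_i-x_i^0\mathcal P\|_1+\min_{\mathcal P}\max_j\|y_j-y_j^0\mathcal P\|_1,
$$
where $\mathcal P$ ranges over permutation matrices. The average error $\mathrm{err}_1$ is defined in the same way, with averages in place of the maxima. The posterior is *consistent* for either error if $\mathbb Q(\mathrm{err}>t\mid A)\to0$ in probability for every $t>0$.

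## 4. Methodology: the volume-corrected posterior

### 4.1. Oracle case

Even exact knowledge of the edge probabilities does not determine a point of $\Theta$. Let $g=(T_r,T_c)$ be a pair of invertible $K\times K$ matrices with $T_r\mathbf 1=T_c\mathbf 1=\mathbf 1$. These pairs form a group, which acts on the affine hull of $\Theta$ by
$$
\theta g=\big(\Pi_rT_r,\ \Pi_cT_c,\ (T_r^{-1}B_l(T_c')^{-1})_{l\in[L]}\big).
$$
Write $|g|=|\det T_r\det T_c|$.

**Lemma 1.** *The map $\theta\mapsto\theta g$ preserves all edge probabilities, multiplies $V$ by $|g|$, and has Jacobian $|g|^{n-KL}$. If $G$ and $Gg$ are measurable subsets of $\Theta$ on which $V\ge\tau^{-1/2}$, then for every data set*
$$
\mathbb Q(Gg\mid A)=|g|^{\nu}\,\mathbb Q(G\mid A).
$$

The basic example is
$$
T_t=(1-t)I+t\mathbf 1\mathbf 1'/K,\qquad g_t=(T_t,T_t),\qquad |g_t|=(1-t)^{2(K-1)} .
$$
For $0<t<1$, this makes every node more mixed and compensates by increasing the contrast of every block matrix. When $\nu<0$, Lemma 1 favors the blurred memberships.

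### 4.2. Real case

Lemma 1 alone proves neither consistency nor inconsistency. A posterior draw can be accurate on average while a few nodes or layers are far from the truth, and a single such outlier can make $\theta g$ leave $\Theta$. This obstacle has real effects. For large $\nu$, the posterior prefers to misfit a few pure nodes in order to shrink the simplex (Theorem 3(c)).

The exponent must therefore be large enough to select a small simplex, but not so large that it overrides the pure nodes. We define the *volume-corrected prior* by
$$
\gamma=KL-n+\sqrt d,\qquad\text{that is,}\qquad \nu=\sqrt d .
$$

## 5. Main results

**Assumption 1.** $\rho n\min(n,L)\gg\log(n+L)$, that is, $\epsilon\to0$.

**Assumption 2.** There are constants $b\in(0,1/2)$ and $c_0>0$ such that every entry of every $B_l^0$ lies in $[b,1-b]$, and
$$
\lambda_K\Big(\sum_lB^0_lB_l^{0\prime}\Big),\ \lambda_K\Big(\sum_lB_l^{0\prime}B^0_l\Big)\ge c_0L,\qquad
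\lambda_K(\Pi_r^{0\prime}\Pi_r^0),\ \lambda_K(\Pi_c^{0\prime}\Pi_c^0)\ge c_0n .
$$

The positive results also use the following condition, in which the integer $m\ge1$ may depend on $n$.

**Condition 1.** There is a constant $r_0>1/\sqrt{K-1}$ such that, after any set of at most $m-1$ rows is deleted from $\Pi^0_r$, the convex hull of the remaining rows contains
$$
H=\{x\in\Delta:\|x\|\le r_0\}.
$$
The same holds for $\Pi_c^0$.

Condition 1 holds if every community has $m$ pure nodes. For $K\ge3$, it can hold with no pure node at all. For $m=1$, it is the purity condition of [13].

Our first theorem answers Question 1.

**Theorem 1** (sharp threshold). *Suppose that Assumptions 1 and 2 and Condition 1 hold, with $m\rho L\to\infty$. For the uniform prior, the following are equivalent:*

1. *the posterior is consistent for $\mathrm{err}_\infty$;*
2. *the posterior is consistent for $\mathrm{err}_1$;*
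3. *$n-KL\to+\infty$.*

*If $n-KL\to-\infty$, then $\mathbb Q(\mathrm{err}_1\le c\mid A)\to0$ in probability for some $c>0$.*

The requirement $m\rho L\to\infty$ follows from Assumption 1 whenever each community has at least $cn$ pure nodes. Theorem 1 is a consequence of the next two results, which cover all tilted priors.

**Theorem 2** (per-node upper bound). *Suppose that Assumptions 1 and 2 and Condition 1 hold, and that $\nu>0$. Put*
$$
r_n=\epsilon+\frac1\nu+\frac{\nu}{md}.
$$
*For every fixed $M\ge1$,*
$$
\mathbb E\,\mathbb Q(\mathrm{err}_\infty>Mr_n\mid A)\le Ce^{-cM}+o(1).
$$

For the lower bounds, let $v_*=\big(\tfrac{1-2b}{1-b}\big)^{K-1}<1$.

**Theorem 3** (lower bounds). *Suppose that Assumptions 1 and 2 hold.*

*(a) For every sequence $\zeta\ge\epsilon$,*
$$
\mathbb E\,\mathbb Q(\mathrm{err}_1\le\zeta\mid A)\le C\zeta\max(1,\nu)+o(1).
$$

*(b) If $\nu\le0$, then for all constants $v_*<v_1<v_2$,*
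$$
\mathbb Q\big(V(\theta)\ge v_2V(\theta^0)\mid A\big)=O_{\mathbb P}\big((v_1/v_2)^{|\nu|}\big).
$$
*In particular, if $\nu\to-\infty$, then $\mathbb Q(\mathrm{err}_1\le c\mid A)\to0$ in probability.*

*(c) Suppose that each row community has at most $m$ pure nodes, where $m\ge1$, and that all other rows of $\Pi_r^0$ have entries bounded below by a positive constant. If $\nu/(md\epsilon)\to\infty$, then*
$$
\mathbb Q\big(\mathrm{err}_1\le c\min\{1,\nu/(md)\}\mid A\big)\to0\quad\text{in probability.}
$$

Parts (a) and (c) show that neither of the last two terms of $r_n$ can be removed. Part (c) also shows that the hypothesis $m\rho L\to\infty$ cannot be dropped from Theorem 1.

The next theorem answers Question 2. Call a prior $\mu$ on $\Pi=(\Pi_r,\Pi_c)\in\Delta^{2n}$ *diffuse* if
$$
\mu\big((1-h)\Pi+h\Delta^{2n}\big)\ge e^{-Cn\tau}\quad\text{for all }\Pi .
$$
A fixed Dirichlet law gives mass at least $ch^C$ to each set $(1-h)x+h\Delta$. Independent Dirichlet rows are therefore diffuse. So are spike-and-slab priors, which mix a Dirichlet law in fixed proportions with atoms at the pure vectors.

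**Theorem 4** (other priors). *Suppose that Assumptions 1 and 2 hold. In each of the following cases, there is $c>0$ such that the posterior probability of $\{\mathrm{err}_1\le c\}$ tends to 0 in probability.*

*(a) One pure node of each row and column community is revealed and fixed at its true value. All other coordinates have the uniform prior, and $KL-n\ge c_1\rho nL$ for a constant $c_1>0$.*

*(b) The memberships have a diffuse prior. Independently, the block matrices are i.i.d. under the prior, with a fixed density $q$ on $[0,1]^{K\times K}$ satisfying $\sup q/\inf q<v_*^{-K}$. The number of layers satisfies $L\ge C'n\log n$ for a large enough constant $C'$.*

In (a), the revealed nodes remove the group ambiguity entirely, so the failure cannot be cured by imposing identifiability. Part (b) always covers the uniform $q$. It covers any $q$ bounded above and away from zero once $b$ is close enough to $1/2$.

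Finally, we answer Question 3.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, and that Condition 1 holds with $m=1$. For the volume-corrected prior and every $M_n\to\infty$,*
$$
\mathbb Q(\mathrm{err}_\infty>M_n\epsilon\mid A)\to0\quad\text{in probability.}
$$

**Remark 1** (optimality). For $L=O(n)$ we have $\epsilon\asymp\sqrt{\log n/d}$, and no estimator has a better worst-case per-node rate. To see this, take a parameter with pure nodes and with $\lfloor n/2\rfloor$ senders at the center of $\Delta$. Let the $i$-th hypothesis move the $i$-th of these senders by $c\sqrt{\log n/d}$. The pure nodes fix the labels, and the pairwise Kullback–Leibler divergences are at most $Cc^2\log n$. Fano's inequality applies for small $c$.

**Remark 2** (edge probabilities). By Lemma 2 below, every tilted posterior learns the numbers $x_iB_ly_j'$ with root mean square error $O(\epsilon)$. Accurate link prediction therefore does not rule out the failure in Theorem 1.

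**Remark 3** (size of the threshold). The trade data in [1] have $n=213$ and are analyzed with $K=6$. Then $n-KL=33$ for the 30 products retained there, and $n-KL=-1971$ for all 364 products. Our theorems are asymptotic, but the sign change lies within the size of existing data sets.

## 6. Conclusion

Under our assumptions, the exponent $n-KL$ decides whether the uniform-prior posterior recovers overlapping communities, and one determinant factor in the prior removes this dependence.

The results concern exact posteriors. We make no claim about efficient sampling, and [6] suggests that it may be impossible in part of the range of Assumption 1. We take $K$ and $\rho$ as known, and we do not claim that $\epsilon$ is optimal for $L\gg n$. The negative results use the gap between the true block entries and $\{0,1\}$, so they do not cover a growing number of block matrices drawn from the uniform prior itself. Priors that learn the distribution of the block matrices, and variational approximations, remain to be studied.

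## Appendix A. Proofs of theoretical results

All statements are for sufficiently large $n$.

### A.1. Proof of Lemma 1

The first two claims follow by substitution. If $T\mathbf 1=\mathbf 1$, the map $x\mapsto xT$ preserves $\{x:x\mathbf 1=0\}$ and acts as the identity on the quotient. Its Jacobian on $\{x:x\mathbf 1=1\}$ is therefore $|\det T|$. The memberships contribute $|g|^n$ in total, and each block matrix contributes $|g|^{-K}$. The likelihood is unchanged and $w$ is multiplied by $|g|^\gamma$, so a change of variables gives the last claim. ∎

### A.2. Preliminaries

A *unit* is one of the $n$ senders, $n$ receivers or $L$ layers. Unit $u$ has a coordinate $\theta_u\in\Theta_u$, where $\Theta_u$ is $\Delta$ or $[0,1]^{K\times K}$. The group acts on each coordinate separately, so $\theta_ug$ is well defined.

A *cell* is a triple $e=(i,j,l)$. Write $A_e=A_l(i,j)$, $\omega_e(\theta)=x_iB_ly_j'$ and $\omega_e^0=\omega_e(\theta^0)$. Let $E_u$ be the set of cells involving $u$, and let $d_u=\rho|E_u|$. For a set $R$ of units, put $E_R=\bigcup_{u\in R}E_u$ and $d(R)=\sum_{u\in R}d_u$. Nodes have $d_u=d$ and layers have $d_u=\rho n^2$. Hence
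$$
d_u\epsilon^2\ge\tau,\qquad d\epsilon^2=\tau\max(1,L/n),\qquad \rho n^2L\epsilon^2=\tau\max(n,L).\tag{A.1}
$$

Changing one membership row within a bounded set changes $V^2$ by $O(1/n)$. It therefore changes $\log w$ by $O(|\gamma|\tau/n)=O(d\epsilon^2)$. If $\theta$ and $\tilde\theta$ have bounded coordinates and differ only on $R$, it follows that
$$
|\log w(\theta)-\log w(\tilde\theta)|\le C\epsilon^2d(R).\tag{A.2}
$$
On $\Theta$ we have $V\le1$, so $|\log w|\le C(n+L)\tau$. Also,
$$
V(\theta^0)\ge c_0^K,\qquad |V(\theta)^2-V(\theta^0)^2|\le C\,\mathrm{err}_1(\theta).\tag{A.3}
$$

Let $\Lambda(\theta)$ be the likelihood of $\theta$ divided by that of $\theta^0$. Each Bernoulli factor is nonnegative on $\Theta$ and affine in each of its three units. Thus, for $\theta,\tilde\theta\in\Theta$,
$$
\Lambda\big((1-h)\theta+h\tilde\theta\big)\ge(1-h)^{3n^2L}\Lambda(\theta)\ge e^{-6}\Lambda(\theta).\tag{A.4}
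$$

Write a point of $\Theta$ as $(\alpha,z_R)$, where $\alpha$ collects the coordinates outside $R$. The set $(1-h)z_R+h\Theta_R$ has $U$-measure at least $h^{K^2|R|}\ge e^{-3K^2\tau|R|}$. By (A.1), (A.2) and (A.4),
$$
(\Lambda w)(\alpha,z_R)\le e^{C\epsilon^2d(R)}\int_{(1-h)z_R+h\Theta_R}(\Lambda w)(\alpha,\beta)\,U(d\beta).\tag{A.5}
$$

Define
$$
\mathcal M(G)=\int_G\Lambda w\,dU,\qquad Z=\mathcal M(\Theta),\qquad Z_F(z)=\int(\Lambda w)(\alpha,z_F)\,U(d\alpha).
$$
Then $\mathbb Q(G\mid A)=\mathcal M(G)/Z$. The number $Z_F(z)$ is the normalizing constant with the units in $F$ fixed at $z\in\Theta$, and $Z_\emptyset(z)=Z$. From (A.5),
$$
Z_F(z)\ge e^{-C\epsilon^2d(R)}Z_R(z)\quad(F\subseteq R),\qquad Z_F(\theta^0)\ge e^{-C(n+L)\tau}.\tag{A.6}
$$
The second bound follows from the first by letting $R$ contain all units.

Finally, on the affine hull of $\Theta$, put
$$
D(\theta)^2=\frac1n\|\Pi_r-\Pi_r^0\|^2+\frac1n\|\Pi_c-\Pi_c^0\|^2+\frac1L\sum_l\|B_l-B_l^0\|^2 .
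$$

### A.3. Contraction up to the group

**Lemma 2.** *Under Assumptions 1 and 2, there are constants $C_0,C_1$ and a fixed compact set $\mathcal K$ of group elements with the following properties. Let*
$$
\Theta_1=\Big\{\theta\in\Theta:\frac1{n^2L}\sum_e(\omega_e(\theta)-\omega_e^0)^2\le C_0^2\epsilon^2\Big\}.
$$

*(a) With probability tending to 1, $\mathcal M(\Theta\setminus\Theta_1)\le e^{-(n+L)\tau}Z_F(\theta^0)$ for all $F$.*

*(b) Every $\theta\in\Theta_1$ satisfies $D(\theta g^{-1})\le C_1\epsilon$ for some $g\in\mathcal K$.*

*Proof.* (a) The Hellinger affinity of Bernoulli laws gives
$$
\mathbb E\sqrt{\Lambda(\theta)}\le\exp\Big(-\frac\rho8\sum_e(\omega_e(\theta)-\omega^0_e)^2\Big).
$$
Take $C_0\ge6$. Let $\Theta_2$ be the set on which the root mean square error of $\omega$ is at least $C_0\epsilon/2$. On $(1-h)\theta+h\Theta$, each $\omega_e$ is within $3h\le3\epsilon$ of $\omega_e(\theta)$. This set therefore lies in $\Theta_2$ whenever $\theta\notin\Theta_1$. By (A.4),
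$$
\sup_{\theta\notin\Theta_1}\sqrt{\Lambda(\theta)}\le e^{C(n+L)\tau}\int_{\Theta_2}\sqrt\Lambda\,dU .
$$
By (A.1), the right side has expectation at most $\exp\{(C-C_0^2/64)(n+L)\tau\}$. Choose $C_0$ large, and use Markov's inequality, the bound on $|\log w|$ and (A.6).

(b) Let $Y=[B_1\Pi_c',\dots,B_L\Pi_c']\in[0,1]^{K\times nL}$, and define $Y^0$ likewise. Then
$$
Y^0Y^{0\prime}\succeq c_0^2nL\,I,\qquad \|\Pi_rY-\Pi_r^0Y^0\|\le C\epsilon n\sqrt L .
$$
The matrix $X_0=YY^{0\prime}(Y^0Y^{0\prime})^{-1}$ is therefore bounded, and $\|\Pi_rX_0-\Pi_r^0\|\le C\epsilon\sqrt n$. Put $X=X_0+(\mathbf 1-X_0\mathbf 1)\mathbf 1'/K$. Then $X\mathbf 1=\mathbf 1$ and
$$
\Pi_rX-\Pi_r^0=(\Pi_rX_0-\Pi_r^0)(I-\mathbf 1\mathbf 1'/K),
$$
so $X$ satisfies the same error bound. The smallest singular value of $\Pi_r^0$ is at least $\sqrt{c_0n}$, and $\|\Pi_r\|\le\sqrt n$. Hence the smallest singular value of $X$ is at least $\sqrt{c_0}/2$.

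Set $T_r=X^{-1}$, and construct $T_c$ in the same way. The pair $g=(T_r,T_c)$ lies in a fixed compact set. The block matrices $\tilde B_l=T_rB_lT_c'$ of $\theta g^{-1}$ are bounded, so
$$
c_0n\|\tilde B_l-B_l^0\|\le\|\Pi_r^0(\tilde B_l-B_l^0)\Pi_c^{0\prime}\|\le Cn\epsilon+\|\Pi_rB_l\Pi_c'-\Pi_r^0B_l^0\Pi_c^{0\prime}\| .
$$
Squaring and averaging over $l$ completes the proof. ∎

We enlarge $\mathcal K$ to the form $\mathcal K_0\times\mathcal K_0$, where $\mathcal K_0$ is compact and contains all permutation matrices and all $T_t$ with $|t|\le b/(1-b)$. Put $\|g-\tilde g\|=\|T_r-\tilde T_r\|+\|T_c-\tilde T_c\|$.

### A.4. A volume inequality

For $T\in\mathcal K_0$, define
$$
\eta(T)=\min_{\mathcal P}\|T-\mathcal P\|,\qquad \sigma(T)=\max_{x\in H,\ k\in[K]}\max\{0,-(xT)_k\}.
$$

**Lemma 3.** *There is $a>0$ such that $\log|\det T|\le-a\eta(T)+\sigma(T)/a$ for all $T\in\mathcal K_0$.*

*Proof.* Otherwise there are $T^{(j)}\in\mathcal K_0$ with
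$$
\log|\det T^{(j)}|>-\eta(T^{(j)})/j+j\,\sigma(T^{(j)}).\tag{A.7}
$$
None of them is a permutation matrix. Along a subsequence, $T^{(j)}\to T$ with $\sigma(T)=0$ and $|\det T|\ge1$.

We first show that $T$ is a permutation matrix. The ball $H_0=\{x:x\mathbf 1=1,\ \|x\|^2\le1/(K-1)\}$ is inscribed in $\Delta$ and lies in $H$. For each column $\psi_k$ of $T$,
$$
0\le\min_{x\in H_0}x\psi_k=\frac{\mathbf 1'\psi_k}K-\sqrt{\frac{\|\psi_k\|^2-(\mathbf 1'\psi_k)^2/K}{K(K-1)}} .
$$
Thus $\|\psi_k\|\le\mathbf 1'\psi_k$, with equality exactly when the minimum is 0. The column sums add up to $K$. Hadamard's inequality and the inequality of arithmetic and geometric means give
$$
1\le|\det T|\le\prod_k\|\psi_k\|\le\prod_k\mathbf 1'\psi_k\le1 .
$$
Hence $\|\psi_k\|=\mathbf 1'\psi_k=1$, and $x\psi_k$ vanishes at a point of $H_0$. Since $H$ is a neighborhood of this point in $\Delta$, the point is a local, and so a global, minimizer of $x\psi_k$ on $\Delta$. Therefore $\psi_k\ge0$, and $\psi_k$ is a standard basis vector. As $T$ is invertible, it is a permutation matrix. After permuting columns, we may assume $T=I$.

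Let $\eta_j=\|T^{(j)}-I\|$. Along a further subsequence, $(T^{(j)}-I)/\eta_j\to N$ with $\|N\|=1$ and $N\mathbf 1=0$. Dividing (A.7) by $\eta_j$ shows that $\operatorname{tr}N\ge0$ and $\sigma(T^{(j)})/\eta_j\to0$. Hence $(xN)_k\ge0$ for every $x\in H$ whose $k$-th entry is 0.

Let $p_k$ be the centroid of the facet of $\Delta$ on which the $k$-th entry is 0. Then $\|p_k\|<r_0$, and
$$
\sum_k(p_kN)_k=-\frac{\operatorname{tr}N}{K-1}\le0 .
$$
All terms are nonnegative, so all vanish. The affine function $(xN)_k$ on this facet thus has a local minimum, equal to 0, at the centroid. It must vanish on the whole facet. So $N$ is diagonal, and $N\mathbf 1=0$ forces $N=0$, a contradiction. ∎

### A.5. The comparison lemma

We first define an event on the data. For $e=(i,j,l)\in E_u$, let $f_{u,e}$ be the gradient of $\omega_e$ with respect to $\theta_u$ at $\theta^0$. It equals $B^0_ly_j^{0\prime}$ for a sender, $(x_i^0B_l^0)'$ for a receiver, and $\operatorname{vec}(x_i^{0\prime}y_j^0)$ for a layer. Its entries lie in $[0,1]$, and Assumption 2 gives
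$$
\Sigma_u:=\frac1{|E_u|}\sum_{e\in E_u}f_{u,e}f_{u,e}'\succeq c_0^2I .
$$
Put $W_u=d_u^{-1}\sum_{e\in E_u}(A_e-\rho\omega^0_e)f_{u,e}$. For every $\theta\in\Theta$ and $0<t\le1$, Bernstein's inequality gives
$$
\mathbb P_\theta\big(\|W_u-\mathbb E_\theta W_u\|\ge t\big)\le2K^2e^{-cd_ut^2}.\tag{A.8}
$$
Let $\mathcal G_u=\{\|W_u\|\le C_2\epsilon\}$ and $\mathcal G=\bigcap_u\mathcal G_u$. By (A.1), we can fix $C_2$ so that $\mathbb P(\mathcal G)\to1$.

For a small constant $\kappa$, chosen in the next lemma, define
$$
\mathcal N(g,\delta)=\{\theta\in\Theta:D(\theta g^{-1})\le\kappa\delta\}.
$$
The *outliers* of $\theta\in\mathcal N(g,\delta)$ form the set
$$
S(\theta)=\{u:\|\theta_ug^{-1}-\theta^0_u\|>\delta\}.
$$
Let $\mathcal N(g,\delta,d_*)$ be the part of $\mathcal N(g,\delta)$ on which $d(S(\theta))\ge d_*$.

**Lemma 4.** *Under Assumptions 1 and 2, there are constants $\kappa,\delta_0\in(0,1)$ for which the following holds. Let $g,g^*\in\mathcal K$ and $\epsilon/\kappa\le\delta\le s\le\delta_0$. Let a set $F$ of units and a point $z\in\Theta$ satisfy:*

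*(i) $z_u=\theta_u^0g^*$ for $u\notin F$, and $\|z_u(g^*)^{-1}-\theta_u^0\|\le s$ for $u\in F$;*

*(ii) if $u\notin F$, $\theta_u\in\Theta_u$ and $\|\theta_ug^{-1}-\theta_u^0\|\le\delta$, then $\theta_ug^{-1}g^*\in\Theta_u$.*

*Then, for every $d_*\ge0$,*
$$
\mathbb E\left[1_{\mathcal G}\sqrt{\frac{\mathcal M(\mathcal N(g,\delta,d_*))}{Z_F(z)}}\right]\le3\left(\frac{|g|}{|g^*|}\right)^{\nu/2}\exp\{-c\delta^2d_*+Cs^2d(F)\}.
$$
*The same bound holds with $Z$ in place of $Z_F(z)$.*

*Proof.* The constants $c,C$ in this proof do not depend on $\kappa$. Fix a set $S$ of units, and let
$$
\mathcal E=\{\theta\in\mathcal N(g,\delta):S(\theta)=S\},\qquad R=S\cup F,\qquad \bar g=g^{-1}g^* .
$$

*Step 1: transport the units outside $R$ and reset those in $R$.* Write $\theta=(\alpha,\beta)$ with $\beta=\theta_R$. Let $\mathcal A$ be the projection of $\mathcal E$ onto $\alpha$. It is semialgebraic and hence measurable. By (ii), the point $\phi(\alpha)=(\alpha\bar g,z_R)$ lies in $\Theta$ for every $\alpha\in\mathcal A$.

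Factor $\Lambda=\Lambda_{\rm out}\Lambda_{\rm in}$, where $\Lambda_{\rm in}$ collects the cells in $E_R$. The factor $\Lambda_{\rm out}$ depends only on $\alpha$, and $\Lambda_{\rm out}(\alpha\bar g)=\Lambda_{\rm out}(\alpha)$.

If $\delta_0$ is small and $\theta\in\mathcal E$, then $V(\theta g^{-1})\ge c$. The truncation in $w$ is therefore inactive at both $\theta$ and $\theta\bar g$. By (A.2),
$$
w(\theta)=|\bar g|^{-\gamma}w(\theta\bar g)\le|\bar g|^{-\gamma}e^{C\epsilon^2d(R)}w(\phi(\alpha)).
$$

Let $\chi$ be the probability measure on $\mathcal A$ proportional to $\Lambda_{\rm out}(\alpha)w(\phi(\alpha))U(d\alpha)$, with normalizing constant $Z'$. If $Z'=0$, then $\mathcal M(\mathcal E)=0$ and there is nothing to bound. The measure $\chi$ depends only on the data outside $E_R$. Define
$$
J_1=\iint1_{\mathcal E}(\alpha,\beta)\Lambda_{\rm in}(\alpha,\beta)\,U(d\beta)\chi(d\alpha),\qquad
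J_2=\int\Lambda_{\rm in}(\phi(\alpha))\,\chi(d\alpha).
$$
Then
$$
\mathcal M(\mathcal E)\le|\bar g|^{-\gamma}e^{C\epsilon^2d(R)}Z'J_1 .
$$

Each unit contributes a factor between $c$ and $C$ to the Jacobian in Lemma 1. The map $\alpha\mapsto\alpha\bar g$ therefore has Jacobian at least $|\bar g|^{n-KL}e^{-C|R|}$, and
$$
Z_R(z)\ge|\bar g|^{n-KL}e^{-C|R|}Z'J_2 .
$$
Together with (A.1) and (A.6), this gives
$$
\frac{\mathcal M(\mathcal E)}{\min\{Z,Z_F(z)\}}\le\left(\frac{|g|}{|g^*|}\right)^{\nu}e^{C\epsilon^2d(R)}\,\frac{J_1}{J_2}.\tag{A.9}
$$
In the next two steps, expectations are conditional on the data outside $E_R$.

*Step 2: the numerator.* Let $\theta\in\mathcal E$ and $\xi=\theta g^{-1}$. Then
$$
\mathbb E_\theta W_u=\frac1{|E_u|}\sum_{e\in E_u}(\omega_e(\xi)-\omega_e^0)f_{u,e}.
$$
In each $\omega_e(\xi)$, replace the two units other than $u$ by their true values. The coordinates of $\xi$ are bounded, so the average changes by at most $CD(\xi)\le C\kappa\delta$. Viewing $\xi_u-\theta_u^0$ as a column vector, we obtain
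$$
\|\mathbb E_\theta W_u-\Sigma_u(\xi_u-\theta^0_u)\|\le C\kappa\delta .
$$
Recall that $\epsilon\le\kappa\delta$. For small $\kappa$ and $u\in S$, it follows that $\|\mathbb E_\theta W_u\|\ge C_2\epsilon+c_0^2\delta/2$. Since $d_u\delta^2\ge\tau/\kappa^2$, inequality (A.8) yields $\mathbb P_\theta(\mathcal G_u)\le e^{-c\delta^2d_u}$.

Distinct units of the same type involve disjoint sets of cells, and one of the three types carries at least a third of $d(S)$. Hence, with $\mathcal G_S=\bigcap_{u\in S}\mathcal G_u$, Fubini's theorem gives
$$
\mathbb E[1_{\mathcal G_S}J_1]\le\sup_{\theta\in\mathcal E}\mathbb P_\theta(\mathcal G_S)\le e^{-c\delta^2d(S)}.\tag{A.10}
$$

*Step 3: the denominator.* Let $\theta=(\alpha,\beta)\in\mathcal E$, and now put $\xi=\phi(\alpha)(g^*)^{-1}$. This point agrees with $\theta g^{-1}$ outside $R$ and with $\theta^0$ on $S\setminus F$. Every one of its coordinates is within $s$ of the true one. Thus $|\omega_e(\xi)-\omega_e^0|\le Cs$, and $\omega_e(\xi)\in[b/2,1-b/2]$ when $\delta_0$ is small.

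For a Bernoulli variable with true parameter $p_0$, the inverse likelihood ratio at $p$ has mean $1+(p-p_0)^2/(p(1-p))$. Therefore
$$
\mathbb E\big[\Lambda_{\rm in}(\phi(\alpha))^{-1}\big]\le\exp\Big\{C\rho\sum_{e\in E_R}(\omega_e(\xi)-\omega_e^0)^2\Big\}.
$$
The cells of $E_F$ contribute at most $Cs^2d(F)$ to the exponent. Now take $u\in S\setminus F$ and $e\in E_u\setminus E_F$. The error at $e$ comes only from its other two units, whose deviations in $\xi$ are no larger than in $\theta g^{-1}$. These cells contribute at most $Cd_uD(\theta g^{-1})^2\le C\kappa^2\delta^2d_u$. By Jensen's inequality,
$$
\mathbb E[1/J_2]\le\exp\{C\kappa^2\delta^2d(S)+Cs^2d(F)\}.\tag{A.11}
$$

*Step 4: sum over outlier sets.* By Cauchy–Schwarz,
$$
\mathbb E\big[1_{\mathcal G}\sqrt{J_1/J_2}\big]\le\big(\mathbb E[1_{\mathcal G_S}J_1]\,\mathbb E[1/J_2]\big)^{1/2}.
$$
Combine this with (A.9)–(A.11), use $\epsilon\le\kappa\delta\le s$, and remove the conditioning. For small $\kappa$, the contribution of $S$ is at most
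$$
(|g|/|g^*|)^{\nu/2}\exp\{-2c\delta^2d(S)+Cs^2d(F)\}.
$$
The square root is subadditive, so we may sum over $S$. Decrease $\kappa$ until $c\delta^2d_u\ge2\tau$ for all $u$. Then
$$
\sum_{S:\,d(S)\ge d_*}e^{-2c\delta^2d(S)}\le e^{-c\delta^2d_*}\big(1+(n+L)^{-2}\big)^{2n+L}\le3e^{-c\delta^2d_*}.\qquad∎
$$

### A.6. Tools for applying Lemma 4

Put $\Psi(G)=\mathbb E[1_{\mathcal G}\sqrt{\mathbb Q(G\mid A)}]$. This set function is subadditive. By Lemma 2,
$$
\mathbb E\,\mathbb Q(G\mid A)\le\Psi(G\cap\Theta_1)+o(1).
$$
Below, $P$ denotes a pair of permutation matrices. We record four facts.

**(F1) Covering.** The map $g\mapsto\theta_ug^{-1}$ is Lipschitz on $\mathcal K$, uniformly in $\theta\in\Theta$ and $u$. Hence there is $C_3\ge1/\kappa$ with the following property. If $D(\theta g^{-1})\le C_1\epsilon$, $g,\tilde g\in\mathcal K$ and $\delta\ge C_3(\epsilon+\|g-\tilde g\|)$, then $\theta\in\mathcal N(\tilde g,\delta)$.

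**(F2) Small average error.** There is $C_4\ge C_3$ such that every $\theta\in\Theta_1$ lies in some $\mathcal N(P,\delta)$ whenever $\delta\ge C_4(\epsilon+\mathrm{err}_1(\theta))$.

To prove this, take $g$ from Lemma 2(b). For the optimal row permutation $\mathcal P$,
$$
\frac1n\sum_i\|x_i^0(T_r-\mathcal P)\|\le\mathrm{err}_1(\theta)+C\epsilon .
$$
For any matrix $N$, we have $\|x_i^0N\|\le\|N\|$ and $\frac1n\sum_i\|x_i^0N\|^2\ge c_0\|N\|^2$. The left side is therefore at least $c_0\|T_r-\mathcal P\|$. Argue in the same way for $T_c$ and apply (F1).

**(F3) No outliers near the truth.** Let $\epsilon/\kappa\le\delta\le\delta_0$. Lemma 4 with $g=g^*=P$, $F=\emptyset$ and $d_*=\min_ud_u$ gives
$$
\Psi\big(\{\theta\in\mathcal N(P,\delta):S(\theta)\ne\emptyset\}\big)\le3e^{-c\tau}\to0 .
$$

**(F4) Feasibility.** Fix $0<t_0\le\min(b,\delta_0)/2$ so small that $T_t^{-1}BT_{t'}^{-1}\in[0,1]^{K\times K}$ whenever $|t|,|t'|\le t_0$ and $B$ has entries in $[b/2,1-b/2]$. For $0<t\le t_0$, we then have $\theta^0g_t\in\Theta$. Moreover, hypothesis (ii) holds with $g^*=g_t$ and $\delta=t/K$, for every $g$. Indeed, $T_t$ maps any row with sum 1 and entries at least $-t/K$ into $\Delta$.

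### A.7. Proof of Theorem 2

Let $\eta(g)=\eta(T_r)+\eta(T_c)$ and $\eta_0=M'r_n$, where $M'$ is at least a large constant. Each $\theta\in\Theta_1$ comes with a group element $g$ from Lemma 2(b). We split according to $\eta(g)$.

*The central region.* If $\eta(g)\le\eta_0$, then (F1) gives $\theta\in\mathcal N(P,\delta)$ for some $P$, with $\delta=2C_3\eta_0$. If $\delta>\delta_0$, then $\mathrm{err}_\infty\le4\le C\eta_0$. Otherwise, (F3) shows that $\mathrm{err}_\infty\le2\sqrt K\delta\le C\eta_0$ outside a set with $\Psi=o(1)$.

*The shells.* For $\eta=2^j\eta_0$ with $j\ge0$, consider the shell $\{g\in\mathcal K:\eta<\eta(g)\le2\eta\}$. It is empty unless $\eta$ is bounded by a constant. Put $t=a_1\eta$ and $\delta=t/K$, where $a_1$ is a small constant that ensures $t\le t_0$. For large $M'$, we have $\delta\ge2C_3\epsilon$.

The shell lies in $(K!)^2$ balls of radius $2\eta$, so it contains a $\delta/(2C_3)$-net of bounded size. By (F1), it suffices to bound $\Psi(\mathcal N(g,\delta))$ for $g$ in this net. We use Lemma 4 with $g^*=g_t$ and $F=\emptyset$, as (F4) permits.

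*Case 1: $\sigma(T_r)$ and $\sigma(T_c)$ are both at most $a^2\eta/4$.* Lemma 3 gives $\log|g|\le-a\eta/2$. For small $a_1$, we also have $-\log|g_t|\le4Kt\le a\eta/4$. Lemma 4 with $d_*=0$ yields
$$
\Psi(\mathcal N(g,\delta))\le3e^{-a\nu\eta/8}.
$$

*Case 2: one of them, say $\sigma(T_r)$, exceeds $a^2\eta/4$.* Then $(xT_r)_k<-a^2\eta/4$ for some $x\in H$ and some $k$. At least $m$ senders satisfy $(x_i^0T_r)_k<-a^2\eta/4$, since otherwise deleting them would contradict Condition 1.

For any $\theta\in\Theta$, the rows $x_i$ are nonnegative. Each of these $m$ senders therefore has $\|x_iT_r^{-1}-x_i^0\|\ge c\eta$, which exceeds $\delta$ for small $a_1$. Hence $\mathcal N(g,\delta)=\mathcal N(g,\delta,md)$. Since $\log(|g|/|g_t|)\le C\eta$ and $\eta\ge M'\nu/(md)$, Lemma 4 gives
$$
\Psi(\mathcal N(g,\delta))\le3\exp\{C\nu\eta-c\eta^2md\}\le3e^{-\nu\eta}.
$$

In both cases $\nu\eta\ge2^jM'$. All shells together contribute at most $C\sum_je^{-c2^jM'}\le Ce^{-cM'}$. Taking $M=CM'$ proves the theorem for large $M$. For the remaining $M$, enlarge the constant $C$ in the statement. ∎

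### A.8. Proof of Theorem 3

(a) Put $\delta=2C_4\zeta$. We may assume that $\delta\le t_0$, since otherwise the bound is trivial. Let $G$ be the set of $\theta$ that belong to some $\mathcal N(P,\delta)$ and have no outliers there. By (F2) and (F3),
$$
\mathbb E\,\mathbb Q(\mathrm{err}_1\le\zeta\mid A)\le\mathbb E\,\mathbb Q(G\mid A)+o(1).
$$
Let $0\le t\le t_0/\max(1,\nu)$. Then $Gg_t\subseteq\Theta$ by the choice of $t_0$, and Lemma 1 gives
$$
\mathbb Q(Gg_t\mid A)=|g_t|^\nu\,\mathbb Q(G\mid A)\ge c\,\mathbb Q(G\mid A).
$$
On $Gg_t$, we have $\log(V/V(\theta^0))=2(K-1)\log(1-t)+O(\delta)$. The sets with $t=0,C\delta,2C\delta,\dots$ are therefore disjoint for large $C$. At least $t_0/(C\delta\max(1,\nu))$ of these values of $t$ lie in the allowed range. The corresponding probabilities sum to at most 1, so $\mathbb Q(G\mid A)\le C\delta\max(1,\nu)$.

(b) Choose a constant $t\in(0,b/(1-b))$ with $(1-t)^{K-1}<v_1$. We have
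$$
T_t^{-1}B_l^0=B_l^0+\frac t{1-t}(I-\mathbf 1\mathbf 1'/K)B_l^0 .
$$
The entries of the last term are at most $t(1-2b)/(1-t)<b$ in absolute value. Put $g^*=(T_t,T_{t'})$, where $t'>0$ is a small constant. Then $|g^*|<v_1$, and every coordinate of $\theta^0g^*$ lies in $\Theta_u$ at distance at least $c$ from its relative boundary. For a small constant $\delta$, Lemma 4 therefore applies to every $g\in\mathcal K$, with $F=\emptyset$.

By (F1), a bounded number of sets $\mathcal N(g,\delta)$ cover $\Theta_1$. On each, $V(\theta)/V(\theta^0)=|g|(1+O(\delta))$. Suppose that such a set meets $\{V\ge v_2V(\theta^0)\}$. For small $\delta$, we then have $|g|/|g^*|\ge v_2/v_1$. Since $\nu\le0$,
$$
\Psi(\mathcal N(g,\delta))\le3(v_1/v_2)^{|\nu|/2}.
$$
Markov's inequality gives the claim on $\Theta_1$. The complement is negligible by Lemma 2(a), because $|\nu|=O(n+L)$ and $\tau\to\infty$. For the last assertion, take $v_2<1$ and use (A.3).

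(c) Put $t=a_2\min\{1,\nu/(md)\}$ for a small constant $a_2$. Then $t/\epsilon\to\infty$. Let $F$ be the set of pure senders, and apply Lemma 4 with
$$
g=P,\qquad g^*=(T_{-t},I),\qquad \delta=s=t,\qquad z_F=\theta_F^0 .
$$
For a pure row $x$, we have $\|xT_{-t}^{-1}-x\|\le t$. The mixed senders and the layers are at constant distance from their boundaries, and the receivers are only relabeled. Hence $z\in\Theta$, and (i) and (ii) hold. Since $d(F)\le Kmd$ and $tmd\le a_2\nu$,
$$
\Psi(\mathcal N(P,t))\le3(1+t)^{-(K-1)\nu/2}e^{Ct^2md}\le3e^{-\nu t/8}.
$$
This tends to 0, because $\nu t\ge t^2md\ge d\epsilon^2\ge\tau$. Now apply (F2). ∎

### A.9. Proofs of Theorem 1 and Corollary 1

For the uniform prior, $\nu=n-KL\le n$. If $\nu\to+\infty$, then
$$
r_n\le\epsilon+\frac1\nu+\frac1{m\rho L}\to0 .
$$
Theorem 2 then gives statement 1, which implies statement 2.

If statement 3 fails, then $\nu$ is bounded above along a subsequence. Along it, Theorem 3(a) with a small constant $\zeta$ gives $\mathbb E\,\mathbb Q(\mathrm{err}_1\le\zeta\mid A)\le1/2+o(1)$. So statement 2 fails. The final claim of Theorem 1 is contained in Theorem 3(b).

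For Corollary 1, note that $\sqrt d\le n+L$, so the chosen $\gamma$ is admissible. With $\nu=\sqrt d$ and $m=1$, we have $r_n=\epsilon+2/\sqrt d\le3\epsilon$. Apply Theorem 2. ∎

### A.10. Proof of Theorem 4

In this proof $\gamma=0$, so $w=1$ and $\nu=n-KL<0$.

(a) Let $F$ be the set of $2K$ revealed units. By (A.5), the posterior probability of $\{\mathrm{err}_1\le c\}$ is at most
$$
e^{C\epsilon^2d}\,\frac{\mathcal M(\mathrm{err}_1\le2c)}{Z_F(\theta^0)}.\tag{A.12}
$$
By Lemma 2(a) and (A.1), the part outside $\Theta_1$ contributes $o_{\mathbb P}(1)$.

For a small constant $t$, apply Lemma 4 with
$$
g=P,\qquad g^*=g_t,\qquad \delta=t/K,\qquad s=2t,\qquad z_F=\theta^0_F .
$$
Its hypotheses follow from (F4) and from the bound $\|xT_t^{-1}-x\|\le2t$ for pure $x$. Since $|\nu|\ge c_1d$,
$$
\mathbb E\Big[1_{\mathcal G}\sqrt{\mathcal M(\mathcal N(P,\delta))/Z_F(\theta^0)}\Big]\le3\exp\{-t|\nu|+Ct^2d\}\le3e^{-c_1td/2}.
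$$
For small $c$, fact (F2) shows that the sets $\mathcal N(P,\delta)$ cover $\Theta_1\cap\{\mathrm{err}_1\le2c\}$. Since $\epsilon\to0$ and $d\to\infty$, expression (A.12) tends to 0 in probability.

(b) Let $q_*=\sup q/\inf q$. Choose $v_*<v_1<v_2<1$ with $q_*(v_1/v_2)^K<1$. Let $\bar\Lambda(\Pi)$ be the integral of $\Lambda$ over uniform block matrices. By (A.4),
$$
\bar\Lambda\ge e^{-6}\bar\Lambda(\Pi)\quad\text{on }(1-h)\Pi+h\Delta^{2n}.
$$
This set has mass at least $e^{-Cn\tau}$ under both $U$ and $\mu$. If $\Pi$ belongs to $G=\{\mathrm{err}_1\le c\}$ and $c$ is small, then by (A.3) the set lies in $\{V\ge v_2V(\theta^0)\}$. It follows that
$$
\int_G\bar\Lambda\,d\mu\le\sup_G\bar\Lambda\le e^{Cn\tau}\mathcal M\big(V\ge v_2V(\theta^0)\big),\qquad
\int\bar\Lambda\,d\mu\ge e^{-Cn\tau}\max\bar\Lambda\ge e^{-Cn\tau}Z .
$$
Replacing the uniform block prior by $q$ multiplies a posterior probability by at most $q_*^L$. By Theorem 3(b), the posterior probability of $G$ is therefore at most
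$$
e^{Cn\tau}q_*^L\,O_{\mathbb P}\big((v_1/v_2)^{KL-n}\big)=O_{\mathbb P}\big(e^{Cn\tau-cL}\big).
$$
If $L\ge C'n\log n$, then $n\tau=n\log n+n\log(1+L/n)\le(1/C'+o(1))L$. The bound tends to 0 for large $C'$. ∎
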